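\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}

\title{Zonotopes, Label Noise, and the Length of\\ Support Vector Machine Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We count the combinatorially different soft margin classifiers that $n$ points in $\R^d$ produce as the penalty $C$ varies, for fixed $d\ge2$. For weighted points the maximum is $\Theta(n^{d+1})$. If each label is flipped independently with probability $\eta\le1/10$, the maximum expected number is $\Theta(n^{d+1}/(1+\eta n)^{d/2})$, so constant noise roughly halves the exponent. The upper bound under noise holds for arbitrary points for the 1-norm machine, and under a bounded leverage condition for the Euclidean machine. For unweighted points we prove a worst-case lower bound of $\Omega(n^d)$, which is tight for the Euclidean machine on points in general position in the plane.
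\end{abstract}

\section{Introduction}

A soft margin Support Vector Machine (SVM) turns $n$ labeled points in $\R^d$ and a penalty $C$ into a linear classifier. A good value of $C$ is rarely known in advance. Hastie et al.~\cite{HRTZ} therefore proposed computing the whole {\it path\/} of solutions, which is piecewise linear in $C$. Their algorithm takes a step whenever a training vector reaches or leaves its margin hyperplane. Its cost is governed by the {\it length\/} of the path, the number of different ways in which the solutions partition the training set.

In their experiments the length was a small multiple of $n$. G\"artner, Jaggi, and Maria~\cite{GJM} showed that it can be exponential when $d$ is proportional to $n$. Their path runs over the facets of a convex hull, and in fixed dimension there are only $O(n^{\lfloor d/2\rfloor})$ of these. Their planar example has linear length.

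For large $n$ and small $d$, Bern and Eppstein~\cite{BE} showed that the soft margin problem is naturally posed over a {\it zonotope}, a Minkowski sum of line segments. A zonotope can have far more faces than a convex hull, but its graph has diameter $O(n)$, and they raised the possibility of a fast simplex-style algorithm. Path following is an algorithm of this style. How much of the zonotope must it visit? And does the answer change when the labels are noisy, the situation for which soft margins are intended?

In this paper we answer both questions for training vectors that carry weights, and nearly answer them for unit weights. With weights, the path can meet a constant fraction of the largest possible number of faces. If the points are fixed and each label is then flipped with probability $\eta$, the largest expected length is
\[
\Theta\bigl(n^{d+1}/(1+\eta n)^{d/2}\bigr),
\]
uniformly for $0\le\eta\le1/10$. The table gives the maximum lengths for the usual Euclidean SVM.

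\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
 & worst case & constant label noise\\ \hline
weighted, $d\ge2$ & $\Theta(n^{d+1})$ & $\Theta(n^{d/2+1})$\\
unweighted, $d=2$ & $\Theta(n^2)$ & $\Theta(n^{3/2})$\\
unweighted, $d\ge3$ & $\Omega(n^d)$, $o(n^{d+1})$ & $\Omega(n^{(d+1)/2})$, $O(n^{d/2+1})$
\end{tabular}
\end{center}

\noindent
The upper bounds special to unit weights assume general position. Those in the last column assume that the points are {\it balanced}: no affine function has a weighted absolute value at one point that exceeds a constant times its average. All our lower bound examples satisfy both conditions. For the 1-norm SVM~\cite{ZRHT}, the first row and the displayed formula hold with no condition on the points.

Our long paths come from a nested zigzag, an idea due to Klee and Minty~\cite{KM,AZ}. The closest earlier constructions are the large centroid polytopes of Bern et al.~\cite{BEGHSW}, and the zonotopes with large planar sections of R\"orig, Witte, and Ziegler~\cite{RWZ}, which generalize a three-dimensional example of Eppstein. As in~\cite{GJM}, we stretch the points until the quadratic program behaves like a linear one. Our construction must in addition respect unit weights and survive random changes of label.

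Short paths are known for quantile regression with smooth errors~\cite{Portnoy} and for the lasso with perturbed features~\cite{LS}. Those results rely on continuous noise. Label noise is discrete and moves no point. We analyze it with a Littlewood--Offord inequality, proved by the Fourier method of Esseen and Hal\'asz~\cite{Esseen,Halasz}, in a form that can be summed over all the tiles of a zonotope.

\section{SVM Paths}\label{paths}

The training vectors are $x_1,\dots,x_n\in\R^d$, with labels $y_i=\pm1$ and weights $c_i>0$. The set is {\it unweighted\/} if every $c_i=1$. We write $t_+=\max(t,0)$. Implied constants depend only on $d$ unless we say otherwise. The Euclidean SVM solves
\begin{equation}\label{svm}
\min_{w,b}\ \tfrac12\|w\|^2+C\sum_i c_i\bigl(1-y_i(w\cdot x_i+b)\bigr)_+ .
\end{equation}
Its dual finds the closest points of two reduced convex hulls~\cite{BB,CB}, or of two centroid polytopes in the weighted case. Both are cross-sections of zonotopes~\cite{BE}.

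Call $x_i$ {\it violated}, {\it transitional}, or {\it satisfied\/} according as $y_i(w\cdot x_i+b)$ is less than, equal to, or greater than $1$. This partition is the {\it pattern\/} of $(w,b)$. Put $v_i=c_i(x_i,1)\in\R^{d+1}$. Then $(w,b)$ is optimal exactly when
\begin{equation}\label{kkt}
(w/C,\,0)=\sum_i\alpha_iy_iv_i
\end{equation}
for some $\alpha_i\in[0,1]$ that equal $1$ on violated vectors and $0$ on satisfied ones.

The optimal $w$ is unique. If both labels occur, we pair it with the smallest optimal $b$. The {\it path\/} is the resulting curve for $0<C<\infty$, and its {\it length\/} is the number of patterns on it. If all labels agree, we define the length to be $1$.

\begin{lemma}\label{cont}
The path is continuous. Each pattern occupies an interval of values of $C$, on which $(w,b)$ is affine in $C$.
\end{lemma}

\begin{proof}
Optimal solutions are locally bounded in $C$, and their limits are optimal. Hence the unique $w$ is continuous. For fixed $w$, the right derivative in $b$ of the sum in~(\ref{svm}) is
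\[
\sum_{i:\ y_i-w\cdot x_i\le b}c_i\ -\sum_{i:\ y_i=1}c_i .
\]
So the smallest optimal $b$ is a weighted quantile of the numbers $y_i-w\cdot x_i$, which is continuous in $w$. The pattern determines the left derivative, and hence whether an optimal $b$ is the smallest one. For a fixed pattern, the optimality conditions are linear in $C$, $w$, $b$, and the products $C\alpha_i$. We can therefore interpolate between any two points of the path that share a pattern.
\end{proof}

The {\it 1-norm SVM\/} replaces $\frac12\|w\|^2$ by $\|w\|_1$ and is a parametric linear program. A {\it basic solution\/} is a point $(w,b)$ determined by $d+1$ of the equations $y_i(w\cdot x_i+b)=1$ and $w_s=0$. The length of the 1-norm path is the number of basic solutions that are optimal for some $C>0$.

Both lengths are $O(n^{d+1})$, since they count faces in an arrangement of $O(n)$ hyperplanes in $\R^{d+1}$. Unit weights give something better. By {\it general position\/} we mean that the coordinates of the points are algebraically independent. In the plane we need only distinct points with no three collinear.

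\begin{lemma}\label{levels}
For unweighted points in general position, the Euclidean path has length $o(n^{d+1})$. If $d=2$ it has length $O(n^2)$.
\end{lemma}

\begin{proof}
There are $O(1)$ patterns with $w=0$, so assume $w\ne0$. By the previous proof, the path lies on a single level of the hyperplanes $b=y_i-w\cdot x_i$. Their arrangement is simple away from $w=0$. The bounds on $k$-sets in $\R^{d+1}$~\cite{ABFK,ZV} show that such a level has $o(n^{d+1})$ faces.

Now let $d=2$. Each class has at most two transitional vectors. By the last coordinate of~(\ref{kkt}), the numbers of violated vectors in the two classes differ by at most two. Sort each class by $y_i\,w\cdot x_i$. Call a direction of $w$ {\it $k$-critical\/} if two points of one class tie within five places of position $k$. Each pair of points ties in two directions, so the total number of $k$-critical directions over all $k$ is $O(n^2)$. Between consecutive $k$-critical directions, the set of the first $j$ points of each class is constant for $k-2\le j\le k+4$. Thus each such arc, and each of its endpoints, gives $O(1)$ patterns with $k$ violated positive vectors.
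\end{proof}

\section{Zonotopes and Random Sums}\label{sums}

Let $D=d+1$. For a set $S$ of indices define the zonotope
\[
Z(S)=\Bigl\{\,\sum_{i\in S}t_iv_i\ \Big|\ -1\le t_i\le1\Bigr\}.
\]
A {\it basis\/} of $S$ is a subset that indexes a maximal linearly independent family of its vectors. We use Shephard's theorem~\cite{Shephard}: for any family of generators, $Z(S)$ is tiled by translates of the parallelepipeds $Z(B)$, one for each basis $B$ of $S$.

The generators may have very different sizes in different directions, so we rank them in an affinely invariant way. Let $E_1$ be a basis of maximum volume, let $E_2$ be a basis of maximum volume for the remaining vectors, and so on. We call these sets {\it layers}, and write $j(i)$ for the number of the layer containing $i$. By Cramer's rule,
\begin{equation}\label{dom}
v_i\in Z(E_l)\qquad\text{for every } l\le j(i).
\end{equation}

Fix $0\le\eta\le1/2$ and put $p(t)=(1+\eta t)^{-1/2}$. Each layer has at most $D$ members, so
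\begin{equation}\label{sump}
\sum_ip(j(i))\le D\int_0^np(t)\,dt\le 2Dn\,p(n).
\end{equation}

A {\it noisy sum\/} is a random vector $X=\sum_i\xi_iv_i$ with independent coefficients, where $\xi_i$ takes two values that differ by $\Delta_i\in\{1,2\}$, each with probability at least $\eta$. The next lemma gains one factor of $p$ for each direction, and lets the factors differ. When they are equal it is essentially Hal\'asz's inequality~\cite{Halasz}. Related bounds for point probabilities, obtained by splitting the vectors into blocks, appear in~\cite{FJZ}.

\begin{lemma}\label{lo}
Let $\pi:\R^D\to\R^r$ be linear, with $1\le r\le D$, and let $e_1,\dots,e_r$ be the standard basis of $\R^r$. Let $j_1\ge\dots\ge j_r\ge1$ be integers. Let $F_1,\dots,F_{j_1}$ be disjoint sets of at most $D$ indices, such that $e_s\in\pi Z(F_l)$ whenever $l\le j_s$. If $X$ is a noisy sum over a set of indices that contains every $F_l$, then for every unit cube $Q$,
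\[
\Pr[\pi X\in Q]=O\bigl(p(j_1)\cdots p(j_r)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $\pi X$. Esseen's inequality~\cite{Esseen,TV} states that $\Pr[\pi X\in Q]$ is at most a constant, depending on $r$, times $\int_{\|t\|\le1}|\chi(t)|\,dt$.

Put $u_i=\Delta_i\pi v_i$ and $\psi_l(t)=\sum_{i\in F_l}(1-\cos(t\cdot u_i))$. If $\xi_i$ has probabilities $q$ and $1-q$, its factor in $|\chi(t)|^2$ is $1-2q(1-q)(1-\cos(t\cdot u_i))$. Since $2q(1-q)\ge\eta$, we get
\[
|\chi(t)|\le\exp\Bigl(-\frac\eta2\sum_l\psi_l(t)\Bigr).
\]
Choose $l_s$ uniformly from $\{1,\dots,j_s\}$. Then $\sum_l\psi_l\ge\frac1r\Ex\sum_sj_s\psi_{l_s}$. By Jensen's inequality it suffices to bound, for each fixed choice of the $l_s$, the integral
\begin{equation}\label{int}
\int_{\|t\|\le1}\exp\Bigl(-\frac{\eta}{2r}\sum_sj_s\psi_{l_s}(t)\Bigr)\,dt .
\end{equation}

We pick $i_s\in F_{l_s}$ for $s=1,\dots,r$ in turn. There is a unit vector $g$ in the span of $e_1,\dots,e_s$ that is orthogonal to $u_{i_1},\dots,u_{i_{s-1}}$. One of its coordinates has absolute value at least $1/\sqrt r$. Since $l_s\le j_s\le\dots\le j_1$, the zonotope $\pi Z(F_{l_s})$ contains $e_1,\dots,e_s$. Hence some $i_s\in F_{l_s}$ has $|g\cdot u_{i_s}|\ge1/(D\sqrt r)$. In particular, $u_{i_s}$ lies at least this far from the span of its predecessors.

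Use the orthonormal coordinates given by the Gram--Schmidt process on $u_{i_1},\dots,u_{i_r}$. Then $t\cdot u_{i_s}=a_st_s+h_s(t_1,\dots,t_{s-1})$ with $|a_s|\ge1/(D\sqrt r)$. In~(\ref{int}), keep only term $i_s$ of $\psi_{l_s}$, enlarge the domain to $[-1,1]^r$, and integrate in the order $t_r,\dots,t_1$. For $|a|$ bounded below and $A\ge0$, periodicity gives
\[
\int_{-1}^1\exp\bigl(-A(1-\cos(at+h))\bigr)\,dt=O\bigl((1+A)^{-1/2}\bigr),
\]
uniformly in $a$ and $h$. The integration over $t_s$ thus contributes $O(p(j_s))$.
\end{proof}

Let $Z=Z(\{1,\dots,n\})$ and $K=Z/n$. The training set is {\it $\kappa$-balanced\/} if every $v_i$ lies in $\kappa K$. Equivalently, every affine function $f$ satisfies
\[
\max_ic_i|f(x_i)|\le\frac\kappa n\sum_ic_i|f(x_i)|.
\]
This condition does not involve the labels and is affinely invariant. It allows repeated points and arbitrarily tight clusters.

\begin{lemma}\label{tube}
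Suppose the training set is $\kappa$-balanced and the $v_i$ span $\R^D$. For every noisy sum $X$ over all indices and every line $\Lambda$,
\[
\Pr[X\in\Lambda+RK]=O\bigl(p(n)^d\bigr),
\]
where the constant depends on $d$, $\kappa$, and $R$. The same holds for a noisy sum over only the odd layers, or only the even layers.
\end{lemma}

\begin{proof}
Let $j=\lceil n/(2\kappa D)\rceil$. We may assume $j\ge2$, since otherwise $n$ is bounded. For $l\le j$, fewer than $n/(2\kappa)$ vectors precede layer $l$, and they generate a zonotope inside $Z/2$. Support functions add under Minkowski sums, so the remaining vectors generate a zonotope containing $Z/2$. By~(\ref{dom}) that zonotope lies in $nZ(E_l)$. Hence $K/2\subseteq Z(E_l)$.

Let $\pi$ project along $\Lambda$. Choose as coordinate vectors $d$ points of $\pi K/2$ that span the largest volume. Then $e_s\in\pi K/2\subseteq[-1,1]^d$ for all $s$, and $O(1)$ unit cubes cover $\pi(\Lambda+RK)$. Apply Lemma~\ref{lo} to the first $j$ layers, or to the odd or even ones among them.
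\end{proof}

\section{Paths with Noisy Labels}\label{upper}

In this section the points and weights are fixed. The labels are {\it $\eta$-noisy}, meaning that they are independent and each takes each value with probability at least $\eta$.

Fix $\theta=(w,b)$ and put $f_i=w\cdot x_i+b$. Define
\[
T_\theta=\{\,i\mid f_i=\pm1\,\},\qquad X_\theta=\sum_{i:\ y_if_i<1}y_iv_i .
\]
The set $T_\theta$ does not depend on the labels. By~(\ref{kkt}), if $\theta$ is optimal for $C$ then
\begin{equation}\label{hit}
X_\theta\in(w/C,\,0)+Z(T_\theta).
\end{equation}
Every point is violated under at least one of its two labels. Changing $y_i$ therefore changes the coefficient of $v_i$, by $2$ if $|f_i|<1$ and by $1$ otherwise. So $X_\theta$ is a noisy sum over all indices, wherever $\theta$ lies.

\begin{theorem}\label{onenorm}
For any $n$ weighted points in $\R^d$ with $\eta$-noisy labels, the 1-norm path has expected length $O(n^{d+1}/(1+\eta n)^{d/2})$.
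\end{theorem}

\begin{proof}
Call $\theta$ a {\it candidate\/} if it is a basic solution for some labeling. Fix a candidate, and let $J$ be the set of nonzero coordinates of $w$, with $r=|J|$. Let $\pi_0:\R^D\to\R^{r+1}$ keep the coordinates in $J$ and the last coordinate. Since $\theta$ is basic, the vectors $\pi_0v_i$ with $i\in T_\theta$ span $\R^{r+1}$.

For the 1-norm, (\ref{hit}) holds with $w$ replaced by a subgradient of $\|w\|_1$. On $J$ every such subgradient equals the sign vector of $w$. So if $\theta$ is optimal for any $C$, then $\pi_0X_\theta$ lies in $\Lambda+\pi_0Z(T_\theta)$, where $\Lambda$ is a line that depends only on $\theta$. Tile $\pi_0Z(T_\theta)$ by translates of parallelepipeds $\pi_0Z(B)$, with $|B|=r+1$.

Consider one tile, and suppose $r\ge1$. Project further along $\Lambda$. Choose the $r$-element set $B'\subset B$ whose images span the largest volume, and use these images as coordinate vectors, in order of decreasing layer number. The remaining image lies in $[-1,1]^r$, so the tile projects into a cube of side $4$. By~(\ref{dom}) and Lemma~\ref{lo}, this tile contributes probability
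\[
O\Bigl(\prod_{i\in B'}p(j(i))\Bigr).
\]
For $r=0$ the same bound holds with an empty product.

A given pair $(J,B)$ arises from at most $2^{r+1}$ candidates, because the values $f_i=\pm1$ on $B$ determine $\theta$. Summing over $J$, over $B'$, and over the remaining element of $B$, we obtain from~(\ref{sump}) the bound $\sum_{r\le d}O\bigl(n\,(np(n))^r\bigr)=O(n^{d+1}p(n)^d)$.
\end{proof}

The Euclidean path also crosses faces of positive dimension, on which the direction of $w$ varies. We cut these faces into pieces that are thin enough for Lemma~\ref{tube}.

\begin{theorem}\label{euclid}
For any $\kappa$-balanced set of $n$ weighted points in $\R^d$ with $\eta$-noisy labels, the Euclidean path has expected length $O(n^{d+1}/(1+\eta n)^{d/2})$. The constant depends only on $d$ and $\kappa$.
\end{theorem}

\begin{proof}
By~(\ref{kkt}), $w$ is parallel to the affine hull of the points. We may therefore assume that the $v_i$ span $\R^D$, since otherwise the problem has lower dimension.

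Let $K_0=\{u\mid(u,0)\in K\}$. A basis of maximum volume in $K_0$ gives linear coordinates on $\R^d$ in which $[-1/d,1/d]^d\subseteq K_0\subseteq[-1,1]^d$. Write $w_1,\dots,w_d$ for these coordinates of $w$. Form the arrangement in $\R^D$ of the $2n$ hyperplanes $w\cdot x_i+b=\pm1$ and the {\it auxiliary\/} hyperplanes
\[
w_s=0,\qquad nw_s=gw_t\quad(s\ne t,\ \ g=-n,\dots,n).
\]
It has $O(n)$ hyperplanes and does not depend on the labels. On a relatively open face $G$, the pattern, the set $T_\theta=T_G$, and the sum $X_\theta=X_G$ do not depend on $\theta$. It suffices to count the faces that the path meets.

Suppose the path meets $G$ at $(w,b)$, and put $u=w/C$. By~(\ref{kkt}) we have $(u,0)\in Z$, so every $|u_s|\le n$. If $w\ne0$, then some index $t$ maximizes $|w_t|$ throughout $G$, and each ratio $w_s/w_t$ varies over $G$ by at most $1/n$. Hence $u$ differs by at most $1$ in each coordinate from a point on a line determined by $G$. This is trivially true if $w=0$. From~(\ref{hit}) we conclude that
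\begin{equation}\label{hitG}
X_G\in\Lambda_G+dK+Z(T_G)
\end{equation}
for a fixed line $\Lambda_G$.

Each tile of $Z(T_G)$ lies in a translate of $D\kappa K$. By Lemma~\ref{tube}, the probability of~(\ref{hitG}) is $O(p(n)^d)$ times the number of bases of $T_G$. It remains to count pairs of a face $G$ and a basis $B$ of $T_G$. There are $O(n^r)$ ways to choose an independent set $B$ of size $r$ with values $f_i=\pm1$ on it. Each choice defines a flat of dimension $D-r$, which contains $O(n^{D-r})$ faces. So there are $O(n^D)$ pairs.
\end{proof}

\begin{corollary}\label{iid}
Draw $n$ unweighted examples independently from a distribution with $\eta\le\Pr[y=1\mid x]\le1-\eta$, for a constant $\eta>0$. The 1-norm path has expected length $O(n^{d/2+1})$, with a constant depending only on $d$ and $\eta$. If $x$ is bounded, the same holds for the Euclidean path, with a constant depending on the distribution.
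\end{corollary}

\begin{proof}
Condition on the points. The first claim is then Theorem~\ref{onenorm}. For the second, work in the affine hull of the support, and take small balls around an affine basis chosen from the support. Every affine function is at least a constant fraction of its maximum over the support, in absolute value, throughout one of these balls. Each ball receives $\Omega(n)$ points except with exponentially small probability. The sample is then $O(1)$-balanced, and Theorem~\ref{euclid} applies.
\end{proof}

In the plane, unit weights save a further factor of $\sqrt n$.

\begin{theorem}\label{plane}
For any $\kappa$-balanced set of $n$ unweighted points in general position in the plane, with $\eta$-noisy labels and $\eta>0$, the Euclidean path has expected length $O(n^{3/2})$. The constant depends on $\kappa$ and $\eta$.
\end{theorem}

\begin{proof}
Use the arrangement of Theorem~\ref{euclid}, ignoring its $O(1)$ faces with $w=0$. Now $|T_G|\le4$. Let $e(G)$ be the expectation of the last coordinate of $X_G$. If the path meets $G$, that coordinate has absolute value at most $4$.

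Split $X_G$ into its sums over odd and even layers. If $|e(G)|\ge8$ and the path meets $G$, then the last coordinate of one half differs from its mean by at least $|e(G)|/4$. By Chebyshev's inequality this has probability $O(n/e(G)^2)$. Given that half, Lemma~\ref{tube} applied to the other shows that~(\ref{hitG}) has probability $O(1/n)$. Together with the unconditional bound, this shows that the path meets $G$ with probability $O(\min(1/n,\,1/e(G)^2))$.

We claim that $O(n^2)$ faces have $e(G)$ in any given unit interval. For a fixed direction of $w$, a face is specified by the positions of the two lines $w\cdot x+b=\pm1$ among the points. Moving either line forward past a point increases $e(G)$ by at least $\eta$. So each position of one line allows $O(1)$ positions of the other, and each direction meets $O(n)$ of the faces in question. Now rotate the direction once around the circle. Each of the $O(n)$ auxiliary directions creates $O(n)$ such faces. Any other new face requires a new position for one of the lines. New positions arise only when two points tie, and each of the $O(n^2)$ ties creates $O(1)$ of them. This proves the claim.

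The expected length is therefore $O(n^2)\sum_{g\ge1}\min(1/n,1/g^2)=O(n^{3/2})$.
\end{proof}

\section{Long Paths}\label{lower}

We now give the lower bounds. A single training set will serve for both machines and for all noise rates up to $1/10$, including zero.

We describe training vectors indirectly. An {\it item\/} consists of a label $y$, a weight $c$, and an affine function $\ell$ of $z\in\R^{d-1}$. For a small $\varepsilon>0$, it stands for the point
\[
x=y\,\bigl(1-\varepsilon\ell(0),\ -\nabla\ell/\varepsilon\bigr)\in\R^d .
\]
An item is {\it flipped\/} if noise changes its label, and {\it kept\/} otherwise. The words positive and negative always refer to the original label. We make the affine change of variables
\[
w=\bigl(1+\varepsilon(\sigma+\rho)/2,\ \varepsilon^2z\bigr),\qquad b=\varepsilon(\sigma-\rho)/2 .
\]
Set $h=\ell(z)-\sigma$ for a positive item and $h=\ell(z)-\rho$ for a negative one. With $k=1/(2C)$, define
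\[
\Phi_k(z,\rho,\sigma)=k(\rho+\sigma)+\sum_{\rm kept}c\,h_+-\sum_{\rm flipped}c\,h .
\]

\begin{lemma}\label{limit}
Fix the items and the flips. Suppose that $\Phi_k$ has a nonempty bounded set of minimizers for every $k\in[k_0,k_1]$, where $k_0>0$. Given $\zeta>0$, the following holds for all small $\varepsilon$. Every optimum of either machine with $k\in[k_0,k_1]$ lies, in the new variables, within $\zeta$ of a minimizer of $\Phi_{k'}$ for some $k'\in[k_0,k_1]$. If $k$ is an endpoint, we may take $k'=k$. All this remains true if each point is moved by at most $\varepsilon^2$.
\end{lemma}

\begin{proof}
On bounded sets, $1-y(w\cdot x+b)=\varepsilon h+O(\varepsilon^2)$. After a flip, the corresponding quantity is $2-\varepsilon h+O(\varepsilon^2)$, which is positive. Both $\frac12\|w\|^2$ and $\|w\|_1$ equal a constant plus $\varepsilon(\rho+\sigma)/2+O(\varepsilon^2)$. So after we subtract a constant and divide by $\varepsilon C$, either objective becomes $\Phi_k+O(\varepsilon)$ on bounded sets.

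Take any sequence with $\varepsilon\to0$ and $k\to k'$. On the boundary of the $\zeta$-neighborhood of its minimizers, $\Phi_{k'}$ exceeds its minimum by a positive amount. By convexity, the minimizers of the rescaled objectives eventually lie inside this neighborhood. The lemma follows from the compactness of $[k_0,k_1]$.
\end{proof}

The effect of noise on the construction comes down to the following estimate.

\begin{lemma}\label{local}
Let $Y$ be a linear combination of $O(m)$ independent indicators, each equal to $1$ with probability $\eta\le1/10$. Suppose the coefficients are bounded integers, their sum is $O(1)$ in absolute value, and $\Omega(m)$ of them equal $1$. Then $\Pr[Y=0]=\Omega(p(m))$.
\end{lemma}

\begin{proof}
Write $Y=L-Y'$, where $L$ is the sum of the indicators with coefficient $1$. Then $L$ is binomial, and $Y'$ is independent of $L$, with mean $\Ex L+O(1)$ and variance $O(\eta m)$. Suppose $\eta m$ exceeds a large constant. With probability at least $1/2$, the integer $Y'$ lies within $O(\sqrt{\eta m})$ of $\Ex L$. By Stirling's formula, $L$ takes each such value with probability $\Omega(1/\sqrt{\eta m})$. If instead $\eta m=O(1)$, all the indicators vanish with probability $\Omega(1)$.
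\end{proof}

The idea of the construction is that each coordinate $z_j$ is confined between two walls. As $z_{j-1}$ moves from one of its walls to the other, it passes a row of switches, and each switch reverses the force on $z_j$. Noise turns this alternating force into a random walk, which changes sign less often.

\begin{theorem}\label{unweighted}
For fixed $d\ge2$ and all large $n$, there is an unweighted, $O(1)$-balanced set of $n$ labeled points in general position in $\R^d$ with the following property. If each label is flipped independently with probability $\eta\in[0,1/10]$, then the Euclidean and 1-norm paths both have expected length $\Omega(n^d/(1+\eta n)^{(d-1)/2})$.
\end{theorem}

\begin{proof}
Let $m$ be a large even integer, and set
\[
N=m+1,\qquad M=8N,\qquad \delta=1/(5mM),\qquad P=40dm .
\]
Let $a_1=-1$ and $a_i=2(-1)^i$ for $2\le i\le m$, so that $a_1+\dots+a_i=(-1)^i$. Write $z_0=-\rho/M$. A {\it wall\/} is a group of identical items. We use the following items, where $i$ runs from $1$ to $m$.
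\begin{itemize}
\item Two negative walls of $P$ items each, with $\ell=0$ and $\ell=-MN$.
\item The {\it switches\/} of stage $1$. These are negative items with $\ell=a_iz_1-Mi$, so that $h=M(z_0-i)+a_iz_1$.
\item The switches of stage $j$, for $2\le j\le d-1$. These are positive items with $\ell=\delta^{j-1}\bigl(M(z_{j-1}-i)+a_iz_j\bigr)$.
\item The walls of stage $j$, for $1\le j\le d-1$. These are two positive walls of $5m$ items each, with $\ell=-\delta^{j-1}z_j$ and $\ell=\delta^{j-1}(z_j-N)$.
\item The {\it probes}, which are positive items with $\ell=\delta^{d-1}(z_{d-1}-i)$.
\item The {\it anchor}, a positive wall of $100dm$ items with $\ell=0$.
\end{itemize}
We take $m=\Theta(n)$ as large as possible and add $O(1)$ spare copies of a probe to reach exactly $n$ items. At most $11dm$ positive items lie outside the anchor.

Call a labeling {\it good\/} if at most a fifth of each wall is flipped. This fails with probability $e^{-\Omega(m)}$. Fix a good labeling. Let $F_+$ and $F_-$ be the total weights of flipped positive and negative items. Let $P'$ be the number of kept items in the negative wall with $\ell=0$. Set
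\[
k_0=P'-F_--\tfrac12,\qquad k_1=k_0+m+1 .
\]
Since $P'\ge4P/5$ and $F_-\le2P/5+m$, we have $11dm<k_0<k_1\le41dm$.

\smallskip\noindent{\it The minimizers of $\Phi_k$.}
Let $k\in[k_0,k_1]$. We examine one variable at a time.

The slope of $\Phi_k$ in $\sigma$ is $k+F_+$ minus the weight of kept positive items with $h>0$. For $\sigma>0$ it is at least $k-11dm>0$. For $\sigma<0$ it is at most $41dm+31dm-80dm<0$. So $\sigma=0$ is the unique best value, whatever the other variables are.

Now fix $\sigma=0$ and measure slopes in $z_j$, for $j\ge1$, in units of $\delta^{j-1}$. The switches of stage $j$ contribute at most $2m$ in absolute value. The items of the next stage, or the probes, contribute less than $1/2$. Outside $[0,N]$, the walls of stage $j$ contribute at least $3m$ in the direction that makes $\Phi_k$ increase away from this interval. So $z_j\in[0,N]$ at a minimizer.

The slope in $\rho$ is $k+F_-$ minus the weight of kept negative items with $h>0$. That weight is $0$ for $z_0<0$, between $P'$ and $P'+m$ for $0<z_0<N$, and at least $P'+4P/5$ for $z_0>N$. So $z_0\in[0,N]$ at a minimizer. Moreover $z_0=0$ if $k=k_0$, and $z_0=N$ if $k=k_1$.

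These steps move any point into a fixed box without increasing $\Phi_k$, so minimizers exist and Lemma~\ref{limit} applies.

Suppose next that $z_{j-1}\in[i+\frac13,i+\frac23]$, where $0\le i\le m$. Since $|a_gz_j|\le M/4$, switch $g$ of stage $j$ has $h>0$ exactly when $g\le i$. The slope of stage $j$ on $0<z_j<N$ is then the integer
\[
S_j(i)=\sum_{g\le i}a_g(1-\varphi_g)-\sum_{g\le m}a_g\varphi_g+L-R .
\]
Here $\varphi_g$ indicates that switch $g$ of stage $j$ is flipped, and $L$ and $R$ count the flips in the first and second walls of the stage. All other items contribute less than $1/2$. Hence every minimizer with $z_{j-1}\in[i+\frac13,i+\frac23]$ satisfies
\begin{equation}\label{bang}
z_j=0\ \text{ if }S_j(i)>0,\qquad z_j=N\ \text{ if }S_j(i)<0 .
\end{equation}
Let $V_j$ be the number of indices $i$ with $S_j(i-1)S_j(i)<0$. Let $U$ be the number of kept probes, not counting the spare copies.

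\smallskip\noindent{\it Counting along the path.}
We need a continuous curve of optima, all with $k\in[k_0,k_1]$, that joins an optimum at $k_0$ to one at $k_1$. For the Euclidean machine, Lemma~\ref{cont} provides it. For the 1-norm machine the optimal sets are polytopes, and consecutive ones intersect. We can therefore take a simple path along edges of the arrangement that lie in these sets. Apply Lemma~\ref{limit} with $\zeta$ much smaller than $\delta^{d-1}$. One value of $\varepsilon$ works for all of the finitely many good labelings.

Say that $z_j$ makes a {\it sweep\/} when it moves from below $\frac12$ to above $m+\frac12$, or back. Along our curve $z_0$ makes a sweep. During any sweep, $z_{j-1}$ passes through the values $\frac12,\frac32,\dots,m+\frac12$ in order or in reverse order. At these moments~(\ref{bang}) holds to within $\zeta$. So $z_j$ makes at least $V_j$ sweeps, in non-overlapping time intervals, during each sweep of $z_{j-1}$.

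During each sweep of $z_{d-1}$, the kept probes pass one at a time between violated and satisfied. Each passage requires a change of pattern, and by Lemma~\ref{cont} patterns do not recur. For the 1-norm machine, each passage requires a new basic solution on our simple path. Both lengths are thus at least $UV_1\cdots V_{d-1}$.

\smallskip\noindent{\it The expectation.}
The variables $U,V_1,\dots,V_{d-1}$ are defined for all labelings, and they are independent. Let $i\ge2$. If $\varphi_i=0$ and $S_j(i-1)=(-1)^{i-1}$, then $S_j(i)=(-1)^i$. Given $\varphi_i=0$, the variable $Y=S_j(i-1)-(-1)^{i-1}$ satisfies the hypotheses of Lemma~\ref{local}. Hence $\Ex V_j=\Omega(mp(m))$. Labelings that are not good contribute at most $m^de^{-\Omega(m)}$ to the expectation of the product. The expected length is therefore $\Omega(m^dp(m)^{d-1})$.

\smallskip\noindent{\it Balance and general position.}
Multiply the coordinate of $v_i$ that corresponds to $z_j$ by $\varepsilon/\delta^{j-1}$. All entries of all the $v_i$ are then bounded by a constant. The walls supply $\Omega(n)$ copies of each of $(1,0,1)$, $(-1,0,1)$, and $(1,e_j,1)$. So $K$ contains a ball of constant radius about the origin, and the set is $O(1)$-balanced. A small enough perturbation gives general position and preserves both this property and Lemma~\ref{limit}.
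\end{proof}

The anchor wastes the variable $\sigma$. With weights we can turn that variable into one more stage.

\begin{theorem}\label{weighted}
If weights are allowed, Theorem~\ref{unweighted} holds with the lower bound $\Omega(n^{d+1}/(1+\eta n)^{d/2})$.
\end{theorem}

\begin{proof}
Let $\gamma>0$ be sufficiently small in terms of $n$. Remove the anchor and the probes. Give every item of stages $1,\dots,d-1$ weight $\gamma$. Divide the function $\ell$ of these items, and of the two negative walls, by $\gamma$. The negative walls keep unit weights. Set $z_0=-\gamma\rho/M$ and $z_d=\sigma/\delta^{d-1}$, and add the following positive items.
\begin{itemize}
\item Switch $i$ of stage $d$, with weight $|a_i|$ and $\ell=(-1)^{i+1}\delta^{d-1}M(z_{d-1}-i)$.
\item The walls of stage $d$, each of $P-m$ items of unit weight, with $\ell=0$ and $\ell=\delta^{d-1}N$.
\item Probe $i$, with weight $\gamma$ and $\ell=\delta^{d-1}i$, so that $h=\delta^{d-1}(i-z_d)$.
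\end{itemize}
As before, we choose $m=\Theta(n)$ and add spare probes to reach $n$ items. For a good labeling let $k_0=P'-F_--\gamma/2$ and $k_1=k_0+\gamma(m+1)$. Then $11dm<k_0<k_1\le P+1$.

For $z_d>N$, the slope of $\Phi_k$ in $\sigma$ is at least $k-2m-1>0$. For $z_d<0$ it is at most
\[
(P+1)+(2P/5+2m+1)-8(P-m)/5<0 .
\]
So $z_d\in[0,N]$ at a minimizer. In the variables $z_0,\dots,z_{d-1}$, the terms of $\Phi_k$ from the earlier stages are the same as before, except that their kinks move by at most $\gamma N$. The new switches contribute less than $1/2$ to the slope in $z_{d-1}$, in units of $\delta^{d-2}$. Thus~(\ref{bang}) still holds for $j<d$, up to an error of $\gamma N$. The analysis of $z_0$ is also the same, with the stage $1$ switches now having total weight $\gamma m$.

Suppose $z_{d-1}\in[i+\frac13,i+\frac23]$ and $0<z_d<N$. The slope in $\sigma$ is $S_d(i)+O(\gamma n)$, where the integer $S_d(i)$ depends only on the flips in stage $d$ and in the negative walls. So~(\ref{bang}) holds for $j=d$.

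Odd switches of stage $d$ have $h>0$ after $z_{d-1}$ passes them, and even switches have $h>0$ before. Hence passing a kept switch $i$ changes $S_d$ by $a_i$. For $i\ge1$, the switches with $h>0$ have total weight $m-(-1)^i$. With no flips we therefore have
\[
S_d(i)=P-(P-m)-\bigl(m-(-1)^i\bigr)=(-1)^i .
\]
A flip in one of the two negative walls changes $S_d(i)$, through $k_0$, by $-2$ or $-1$ respectively. A flip of a stage $d$ item of weight $c$ changes it by $2c$ if $h>0$, and by $c$ otherwise. These coefficients sum to
\[
-3P+3(P-m)+(2m-1)+\bigl(m-(-1)^i\bigr)=O(1),
\]
and at least $P-m$ of them equal $1$. Lemma~\ref{local} again gives $\Ex V_d=\Omega(mp(m))$.

The same count of sweeps now gives length at least $UV_1\cdots V_d$ for every good labeling, and the factors are again independent. For balance we rescale as before. The vectors $(1,e_j,1)$ are replaced by $(\gamma,e_j,\gamma)$, and the first wall of stage $d$ supplies $(1,0,1)$.
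\end{proof}

Theorem~\ref{weighted} matches Theorems~\ref{onenorm} and~\ref{euclid} at every noise rate $\eta\le1/10$. For $d=2$, Theorem~\ref{unweighted} matches Lemma~\ref{levels} at $\eta=0$ and Theorem~\ref{plane} at constant $\eta\le1/10$.

\section{Discussion and Conclusions}

We have shown that the complexity of the zonotope, which the training algorithms of~\cite{BE} avoid, appears in full when one asks for all values of $C$. Label noise removes about half of the exponent and no more. In particular, neither low dimension nor noisy labels, nor the two together, explain the linear path lengths seen in practice. Our examples contain tight clusters, so they say nothing about features that are smoothly distributed.

Two questions remain open. The first is whether Theorem~\ref{euclid} needs the balance condition. Lemma~\ref{lo} handles generators of arbitrary sizes, and we use balance only to make the faces thin with $O(n)$ auxiliary hyperplanes.

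The second is the worst case for unit weights when $d\ge3$. By the proof of Lemma~\ref{levels}, an upper bound of $n^{d+o(1)}$ on $k$-sets in $\R^{d+1}$ would give the exponent $d$. The path is only one curve on a level, however, and in the plane we obtained the exact order without any bound on $k$-sets. Is the length $O(n^d)$ in every fixed dimension?

\end{document}
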